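# Asymptotics of K-Fold Cross Validation without Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the limit distribution of the K-fold cross validation error, centered at the expected out-of-sample error, for estimators that need not be stable, asymptotically linear or convergent. The results cover every empirical risk minimizer over a Donsker class, together with the asymptotically linear estimators of Li (2023). If the optimal loss function is unique, the limit is normal for every sequence of fold numbers, including leave-one-out. Otherwise, for a fixed class, we compute the variance of the limit and show that it is strictly increasing in K. As K grows, the limit laws converge to that of $\Phi-\Delta\Phi$, where $\Phi$ is the minimum of a Gaussian process and $\Delta\Phi$ is its pointwise Laplacian. For real analytic models with a compact parameter space, however singular or misspecified, this law is the limit whenever $K\to\infty$ at any rate. An example shows that the last conclusion can fail without such structure.

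## 1. Introduction

This paper determines the first order distribution of the K-fold cross validation error when neither the number of folds nor the limit of the estimator is fixed. The starting point is Theorem 3.1 of Li (2023). It takes a fixed K, a quadratic loss, and an estimator that is asymptotically linear around a probability limit. It concludes that the cross validation error is asymptotically normal around the expected out-of-sample error, with a variance that is free of K.

Many estimators have no influence function and no probability limit. A misspecified neural network or mixture can have several best approximations, or a continuum of them, and so can principal components with tied eigenvalues. We treat these cases in one framework and obtain three conclusions for empirical risk minimizers.

1. When the optimal loss function is unique, Li's conclusion holds for all $2\le K\le n$. No smoothness, rate of convergence or stability is needed (Theorem 3.1(a)).
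2. For a fixed class, uniqueness is also necessary. Without it, no two fixed values of K give the same limit law (Theorem 3.3).
3. With many folds a new law appears. It is the limit of the training error plus a random correction given by a Laplacian (Theorem 3.1(c)). In analytic models this is the limit for every $K\to\infty$, with no condition on the Hessian or on the set of optima (Theorem 3.2).

Section 2 discusses earlier work. Section 3 gives the assumptions and theorems, Section 4 works out three examples, and Section 5 concludes. All proofs are in the appendix. We write $Pf=\int f\,dP$ and $\bar f=f-Pf$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbols $o_p(1)$ and $o_1(1)$ denote terms that vanish in probability and in $L^1$. Estimators and suprema are assumed measurable.

## 2. Literature Review

Normal limits for cross validation have been obtained in two main ways. The first assumes that the estimator converges and keeps the validation folds large, as in Dudoit and van der Laan (2005), Li (2023) and Fava (2025). The second allows any K but assumes a rate of algorithmic stability. Bayle, Bayle, Janson, and Mackey (2020) do this with a random centering. Austern and Zhou (2025), Lei (2025) and O'Connell and Speiser (2026) also center at the expected error. Fava (2026) weakens stability through a locality condition and normalizes by the true standard deviation. In Section 4.3 our normal limit holds although the variance diverges, so it cannot be obtained by controlling second moments.

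The closest work on non-normal limits is Xu, Zheng, and Yang (2026). They fix K and assume that the loss depends on the training sample through a finite dimensional statistic. Our Theorem 3.1(b) is an infinite dimensional relative of their result and is the routine part of this paper. Nachum, Urbanke, and Weinberger (2025) show that more folds increase the mean squared error for the majority rule. Theorem 3.3 shows that the variance of the limit behaves in this way for every fixed Donsker class with tied optima. Stone (1977) found the trace correction, of order $1/n$, that separates the leave-one-out and training errors in regular identified models. We know of no earlier general limit law for growing K with a continuum of optima.

Several ingredients of the proofs are known. The minimum of a Gaussian process is the limit of the training error (Shapiro, 1991). Uniqueness of its minimizer goes back to Kim and Pollard (1990), and Caponnetto and Rakhlin (2006) used this idea to study empirical risk minimization over Donsker classes. The inequality between the cross validation and training errors of such estimators appears in Kearns and Ron (1999), and Mukherjee, Niyogi, Poggio, and Rifkin (2006) combine it with an expectation argument. Our measure $\mu$ below comes from the identity of Stein (1981). Its singular part is analogous to the jump term in the degrees of freedom of discontinuous estimators (Tibshirani, 2015; Mikkelsen & Hansen, 2018). Feyel and Üstünel (2000) treat second derivatives of convex Gaussian functionals as measures. The use of resolution of singularities in statistical learning is due to Watanabe (2009).

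## 3. Theoretical Properties of K-Fold Cross Validation

Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $P$. Let $K=K_n\ge2$ divide $n$, and split the indices into folds $I_1,\dots,I_K$ of equal size. Let $S_k$ be the complement of $I_k$, and let $S_0=\{1,\dots,n\}$. The estimator $\hat s_k$ is computed from the observations in $S_k$ and possibly an independent random seed. For a loss $\gamma$ and a new observation $\tilde\xi\sim P$, put

$$\hat{\mathcal L}^{CV}_n=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\gamma(\hat s_k;\xi_i),\qquad EPE_{OUT,n}=\mathbb E\,\gamma(\hat s_0;\tilde\xi),$$

$$Z_n=\sqrt n\,\big(\hat{\mathcal L}^{CV}_n-EPE_{OUT,n}\big).$$

We also write $\mathbb G_nf=n^{-1/2}\sum_{i=1}^n\bar f(\xi_i)$.

The first assumption splits the fitted loss into an empirical risk minimizer, a linear term and a remainder. Ties may be broken in any way.

**Assumption 3.1** *There are nonrandom classes $\mathcal F_n$ of square integrable functions, kernels $\psi_n$, and numbers $\eta_n=o(\sqrt n/K)$ such that for $k=0,\dots,K$,*

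$$\gamma(\hat s_k;z)=\hat f_k(z)+\frac1{|S_k|}\sum_{j\in S_k}\psi_n(\xi_j,z)+R_k(z).$$

*Here $\hat f_k\in\mathcal F_n$ and $R_k$ depend only on the observations in $S_k$ and the seed, and*

$$\sum_{i\in S_k}\hat f_k(\xi_i)\le\inf_{f\in\mathcal F_n}\sum_{i\in S_k}f(\xi_i)+\eta_n .$$

The second assumption concerns the last two terms. It is void for an estimator that minimizes the empirical loss, since then $\psi_n=R_k=0$.

**Assumption 3.2** *We have $\mathbb E\psi_n(\xi_1,z)=0$ for all $z$, and $\mathbb E\psi_n(\xi_1,\xi_2)^2=o(n)$. The functions $h_n=\int\psi_n(\cdot,z)\,dP(z)$ converge in $L^2(P)$ to some $h$. Moreover,*

$$\max_{0\le k\le K}\mathbb E|PR_k|=o(n^{-1/2}),\qquad \max_{1\le k\le K}\mathbb E\|\bar R_k\|=o(K^{-1/2}).$$

The third assumption is a Donsker condition for classes that may change with $n$.

**Assumption 3.3** *(i) The sets $\{\bar f:f\in\mathcal F_n\}$ converge in Hausdorff distance to a compact set $C\subset L^2(P)$, and*

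$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \mathbb E\sup\big\{|\mathbb G_nf-\mathbb G_nf'|:f,f'\in\mathcal F_n,\ \|\bar f-\bar f'\|\le\delta\big\}=0 .$$

*(ii) The scaled excess risks $b_n(f)=\sqrt n\,(Pf-\inf_{f'\in\mathcal F_n}Pf')$ are finite and epi-converge to a lower semicontinuous $b:C\to[0,\infty]$. That is, $\liminf b_n(f_n)\ge b(t)$ along every subsequence on which $f_n\in\mathcal F_n$ and $\bar f_n\to t$. Also, each $t\in C$ is the limit of some sequence $\bar f_n$ with $b_n(f_n)\to b(t)$.*

It follows that $\min b=0$. We call $T=\{b<\infty\}$ the *optimal set*.

A fixed Donsker class $\mathcal F$ with $\inf_{\mathcal F}Pf>-\infty$ satisfies Assumption 3.3. Indeed, the Donsker property is equivalent to total boundedness together with equicontinuity in mean (van der Vaart & Wellner, 1996, Corollary 2.3.12). In this case $T$ consists of the limits of $\bar f_m$ along risk minimizing sequences, and $b=0$ on $T$. Positive finite values of $b$ describe near ties.

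The assumptions cover the following estimators.

1. **Asymptotically linear estimators.** In the notation of Li (2023), take $\mathcal F_n=\{\gamma(s^*;\cdot)\}$ and $\psi_n=\phi_M\,\partial\gamma/\partial s$. The variance in Theorem 3.1(a) is then Li's $\sigma_\gamma^2+\sigma_{01,\psi}^2+2\lambda$. If $\max_k\mathbb E\|R_k\|=o(n^{-1/2})$, every K is allowed.
2. **Nonparametric estimators.** Take the same class and $\psi_n=0$. For fixed K, Assumption 3.2 asks that the fitted loss be consistent in $L^2(P)$ and that its risk be within $o(n^{-1/2})$ of the limit, both in mean. The variance is Li's $\sigma_\gamma^2$.
3. **Empirical risk minimizers.** Take $\mathcal F_n$ to be the loss class. Examples include classification over VC classes and, with bounded data and parameters, k-means, ReLU networks, and quantile or monotone regression.
4. **Penalized minimizers.** Add the penalty to each member of the loss class. Assumption 3.2 then asks only that the fitted penalty be asymptotically linear in $L^1$.

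**Remark 3.1** *Li states the remainder conditions in probability, while ours are in mean. Some condition of this kind is unavoidable. With an unbounded loss, changing an estimator on an event of vanishing probability can make $EPE_{OUT,n}$ arbitrarily large.*

### 3.1 Asymptotic Distribution of the K-Fold Cross Validation Criterion

Let $(e_j)$ be an orthonormal basis of the closed span $\mathcal H$ of $C\cup\{h\}$. Let $X=(X_j)$ be independent standard normal variables, and put

$$G_x(t)=\sum_jx_j\langle t,e_j\rangle,\qquad G=G_X,\qquad \Phi(x)=\min_{t\in C}\{G_x(t)+b(t)\}.$$

"Almost every $x$" refers to the law of $X$. Lemmas A.1 and A.2 show that for almost every $x$ the function $G_x$ is continuous on $C$ and the minimizer $\theta(x)$ is unique. We write $\theta=\theta(X)$.

The function $\Phi$ is concave. Let $e$ be a finite linear combination of basis vectors, identified with its coordinates. For almost every $x$ there is a finite $A_e(x)\ge0$ with

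$$\Phi(x+\tau e)=\Phi(x)+\tau\langle\theta(x),e\rangle-\tfrac12A_e(x)\tau^2+o(\tau^2),\qquad\tau\to0. \tag{1}$$

Define $A=\sum_jA_{e_j}$. Thus $A=-\Delta\Phi$, where the Laplacian is taken pointwise and not in the sense of distributions.

Let $W_1,\dots,W_K$ be independent copies of $K^{-1/2}G$. Let $\theta_k$ minimize $\sum_{l\ne k}W_l+(1-1/K)b$. The limit laws are those of

$$\Lambda_K=\sum_{k=1}^K\Big\{W_k(\theta_k)+W_k(h)+\frac{b(\theta_k)}K\Big\}-\mathbb E\,b(\theta),$$

$$\Lambda_\infty=\Phi(X)+A(X)+G(h)-\mathbb E\,b(\theta).$$

For empirical risk minimization over a fixed class, $\Lambda_\infty=\Phi(X)-\Delta\Phi(X)$.

**Theorem 3.1** *Asymptotic Distribution: Let Assumptions 3.1–3.3 hold.*

*(a) If $T=\{t^*\}$, then $Z_n\xrightarrow{d}N(0,\|t^*+h\|^2)$ for every sequence $2\le K_n\le n$.*

*(b) If K is fixed, then $Z_n\xrightarrow{d}\Lambda_K$.*

*(c) We have $\mathbb EA(X)<\infty$, and $\Lambda_K\xrightarrow{d}\Lambda_\infty$ as $K\to\infty$.*

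*(d) If $K_n\to\infty$ at any rate, then $(Z_n)$ is tight. Every subsequential limit has the law of $\Lambda_\infty-A(X)+Y$, where $Y\ge0$ and $\mathbb E[Y\mid X]\le A(X)$. In particular $Z_n\xrightarrow{d}\Lambda_\infty$ if $A=0$, which holds whenever $T$ is countable.*

**Remark 3.2** *The variable $Y$ is the limit of $\sqrt n$ times the gap between the cross validation and training errors. The proof shows that the optimism $-\mathbb EG(\theta)$ of the training error is the total mass of a measure whose absolutely continuous part has density $A$. With many folds, the singular part escapes to events of vanishing probability and is absent from the limit law.*

### 3.2 Analytic Models

Section 4.2 shows that Assumptions 3.1–3.3 do not determine $Y$. We now determine it for all analytic models.

**Assumption 3.4** *The class $\mathcal F_n=\{f_u:u\in\mathcal U\}$ does not depend on $n$, and $\mathcal U$ is a compact real analytic manifold without boundary. The map $u\mapsto f_u(z)$ is continuous for each $z$, and $u\mapsto f_u$ is real analytic as a map into $L^2(P)$.*

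The parametrization need not be injective or of full rank. Boxes, balls and simplices are therefore allowed as parameter sets, since they are analytic images of tori and spheres. For example, the assumption holds for least squares fitting of a sigmoidal network of any fixed architecture, provided the weights lie in a box, the covariates are bounded and $\mathbb Ey^4<\infty$. Nothing else is required of the distribution.

**Theorem 3.2** *Many Folds: Let Assumptions 3.1–3.4 hold. Then $Z_n\xrightarrow{d}\Lambda_\infty$ for every sequence $K_n\to\infty$, including $K_n=n$.*

**Remark 3.3** *The proof gives $A=\operatorname{tr}(H^{-1}V)$. Here $H$ is the Hessian of $G$ along a smooth piece of $T$ through $\theta$, and $V$ is the covariance matrix of the gradient of the loss along that piece. This has the form of Stone's (1977) correction. However, the population risk is flat along $T$, so the curvature comes from sampling noise alone. That makes the correction random and of order $n^{-1/2}$.*

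### 3.3 Asymptotic Variance

Let $v_m$ be the squared $L^2$ norm of the component of degree $m$ in the Hermite expansion of $\Phi(X)$.

**Theorem 3.3** *Dependence on K: Let Assumptions 3.1–3.3 hold with $b=0$ on $T$, as is the case for a fixed class. Then $\mathbb E\Lambda_K=0$ and, with $0^0=1$,*

$$\operatorname{Var}\Lambda_K=\mathbb E\|\theta+h\|^2+\sum_{m\ge2}m(m-1)\Big(\frac{K-2}{K-1}\Big)^{m-2}v_m .$$

*This is constant in K if $T$ has one element, and strictly increasing in K otherwise.*

So with tied optima, two folds give the smallest asymptotic variance. With a unique optimum, the usual confidence interval is valid for every K.

**Theorem 3.4** *Consistent Estimate of Asymptotic Variance: Let Assumptions 3.1 and 3.3 hold with $\psi_n=R_k=0$, $T=\{t^*\}$ and $t^*\ne0$. Let $\hat\sigma_n^2$ be the sample variance of the $n$ held-out losses. Then for every sequence $K_n$, we have $\hat\sigma_n^2\xrightarrow{p}\|t^*\|^2$ and $Z_n/\hat\sigma_n\xrightarrow{d}N(0,1)$.*

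## 4. Examples

### 4.1 Principal Components with Tied Eigenvalues

Let $P=N(0,I_2)$. Fit a direction $s=(\cos u,\sin u)$ by minimizing the reconstruction loss $|z|^2-(s'z)^2$. This loss equals $1+e_0-e_1\cos2u-e_2\sin2u$, where

$$e_0=|z|^2/2-1,\qquad e_1=(z_1^2-z_2^2)/2,\qquad e_2=z_1z_2$$

are orthonormal. With $\chi=(X_1^2+X_2^2)^{1/2}$, we get $\Phi=X_0-\chi$ and $A=1/\chi$. By Theorem 3.2, leave-one-out satisfies

$$\sqrt n\,(\hat{\mathcal L}_n^{CV}-1)\xrightarrow{d}X_0-\chi+1/\chi .$$

This law has mean zero and infinite variance. Theorem 3.3 gives $\operatorname{Var}\Lambda_2=2+\pi/4$. By Theorem 3.1(c) and Fatou's lemma, $\operatorname{Var}\Lambda_K$ increases to infinity.

### 4.2 Sharpness of Theorem 3.1(d)

In the same problem, fix any sequence $K_n\to\infty$ and restrict $u$ to a grid of $2^m$ equally spaced angles. For fixed $m$ the optimal set is finite. Theorem 3.1(d) then shows that $Z_n$ converges in law to the minimum of $G$ over the grid. These minima tend to $X_0-\chi$ as $m\to\infty$.

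By a diagonal argument, $Z_n\xrightarrow{d}X_0-\chi$ if $m=m_n\to\infty$ slowly enough. These grids satisfy Assumption 3.3 with the same $C$ and $b$ as the full circle. Thus both $Y=0$ and $Y=A$ occur for the same $P$, $C$, $b$ and $K_n$.

### 4.3 Normality with a Diverging Variance

Let $x$ be uniform on $[0,1]$ and let $y\in\{0,1\}$ be an independent fair coin. Choose between the classifiers $0$ and $\mathbf 1(x\le n^{-1/6})$ by minimizing the number of errors, and take $K=n$. Here $T=\{y-1/2\}$, so $Z_n\xrightarrow{d}N(0,1/4)$.

Let $N$ be the number of observations with $x_i\le n^{-1/6}$. With probability at least a constant times $n^{-5/12}$, we have $N\ge n^{5/6}/2$ and these $N$ labels are exactly tied. Each of them is then misclassified when left out, so the cross validation error exceeds the training error by $N/(2n)$. The training error is within $O(n^{-1/2})$ of $1/2$ in $L^2$, and $\mathbb EZ_n=0$. Hence $\operatorname{Var}Z_n$ is at least of order $n^{1/4}$.

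## 5. Conclusion

For empirical risk minimization over a fixed Donsker class, the number of folds is irrelevant to first order exactly when the optimal loss function is unique. In analytic models we have found the limit for every fixed K and for every $K\to\infty$. For general classes with an uncountable optimal set, we have found the iterated limit and a bound on all joint limits, and both ends of that bound can be attained. The results are pointwise in $P$, and the minimization must be global up to the tolerance $\eta_n$.

## Appendix A. Proofs

Put $\mathbb G_{n,k}f=n^{-1/2}\sum_{i\in I_k}\bar f(\xi_i)$, $\hat t_k=\hat f_k-P\hat f_k$ and $p=1-1/K$. Let $\pi f$ be a point of $C$ nearest to $\bar f$. Suprema over $f$ are over $\mathcal F_n$.

### A.1 Preliminary Lemmas

**Lemma A.1** *(i) The series defining $G$ converges uniformly on $C$, almost surely and in $L^2$.*

*(ii) For fixed $K\ge1$, the samples can be placed on one probability space with $W_1,\dots,W_K$ so that $\mathbb E\sup_f|\mathbb G_{n,k}f-W_k(\pi f)|\to0$, and $\mathbb G_{n,k}g\xrightarrow{p}W_k(g)$ for each $g\in\mathcal H$. The case $K=1$ refers to $\mathbb G_n$ and $G$.*

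*(iii) If $K_n\to\infty$, then $\max_k\mathbb E\sup_f|\mathbb G_{n,k}f|\to0$.*

*Proof.* By Jensen's inequality, the expected modulus of continuity of $\mathbb G_{n,k}$ is at most that of $\mathbb G_n$. Choose $f_{n,t}\in\mathcal F_n$ with $\sup_{t\in C}\|\bar f_{n,t}-t\|\to0$. For fixed K, the processes $t\mapsto\mathbb G_{n,k}f_{n,t}$ are asymptotically equicontinuous. By the central limit theorem their finite dimensional laws converge, jointly with the variables $\mathbb G_{n,k}e_j$. They therefore converge weakly in the supremum norm to Gaussian processes with continuous paths.

The supremum of such a process is square integrable. The partial sums in (i) are its conditional expectations given $X_1,\dots,X_N$, so martingale convergence in the space of continuous functions gives (i).

The almost sure representation theorem (van der Vaart & Wellner, 1996, Theorem 1.10.4) and equicontinuity give (ii) with convergence in probability. Next, $\sup_f|\mathbb G_{n,k}f|$ is at most the modulus at $\delta$ plus a maximum over a $\delta$-net. For large $n$ the net has bounded size, and each of its terms has variance $O(1/K)$. This gives both the uniform integrability needed for (ii) and the claim (iii). □

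The Borel set of $x$ for which the series converges uniformly is invariant under changes of finitely many coordinates. We work on this set.

**Lemma A.2** *(i) For each $\kappa>0$, the function $G_x+\kappa b$ has a unique minimizer for almost every $x$. For each $e$, (1) holds for almost every $x$.*

*(ii) Let $g$ be continuous on $C$, and let $g+\kappa b$ have the unique minimizer $t$. Suppose that $\kappa_n\to\kappa>0$, that $\sup_f|g_n(f)-g(\pi f)|\to0$, and that $f_n$ minimizes $g_n+\kappa_nb_n$ up to $o(1)$. Then $\bar f_n\to t$ and $b_n(f_n)\to b(t)$. The same holds with $(\mathcal F_n,b_n)$ replaced by $(C,b)$.*

*Proof.* (i) The minimum value is concave in $x_j$, and $\langle t,e_j\rangle$ is a supergradient for every minimizer $t$. A concave function on the line is twice differentiable almost everywhere. By Fubini's theorem, for almost every $x$ all minimizers have the same coordinates. Applying Fubini's theorem along lines parallel to $e$ gives (1).

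(ii) Suppose that $\bar f_n\to t'$ along a subsequence. Compare $f_n$ with the sequence that Assumption 3.3(ii) provides for $t$. This gives

$$g(t')+\kappa b(t')\le g(t')+\kappa\liminf b_n(f_n)\le g(t')+\kappa\limsup b_n(f_n)\le g(t)+\kappa b(t).$$

Hence $t'=t$ and $b_n(f_n)\to b(t)$ along the subsequence. Compactness of $C$ finishes the proof. □

The next lemma supplies the upper bound in all our results on many folds. For a finitely supported vector $a$, write $g_a=\sum_ja_je_j$.

**Lemma A.3** *We have $\mathbb EA(X)\le-\mathbb EG(\theta)<\infty$. Suppose that $X^n\to X$ coordinatewise in probability, that $Y_n\ge0$, and that for every finitely supported $a$,*

$$\mathbb E\big[Y_ne^{\mathrm i a\cdot X^n}\big]\to\mathbb E\big[\{\mathrm i\langle\theta,g_a\rangle-G(\theta)\}e^{\mathrm i a\cdot X}\big]. \tag{2}$$

*Then $(X,Y_n)$ is tight, and every subsequential limit $(X,Y)$ satisfies $\mathbb E[Y\mid X]\le A(X)$. If also $Y_n\ge A(X)-o_p(1)$, then $Y_n\xrightarrow{p}A(X)$.*

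*Proof.* Let $D_j$ be the right derivative of $\Phi$ in $x_j$. It is bounded, nonincreasing in $x_j$, and equal to $\langle\theta(x),e_j\rangle$ almost everywhere. With the other coordinates held fixed, let $\nu_j$ be the Stieltjes measure of $-D_j$.

Multiply $\nu_j$ by the standard normal density, and integrate over the law of the other coordinates. This defines a positive measure $\mu_j$ on sequence space. Integration by parts in $x_j$ gives

$$\int e^{\mathrm i a\cdot x}\,d\mu_j=\mathbb E\big[\langle\theta,e_j\rangle(\mathrm ia_j-X_j)e^{\mathrm ia\cdot X}\big].$$

By Lemma A.1(i), $\sum_jX_j\langle\theta,e_j\rangle=G(\theta)$ in $L^1$. Thus $\mu=\sum_j\mu_j$ has finite mass $-\mathbb EG(\theta)$, and its Fourier transform is the right side of (2).

On each line, the absolutely continuous part of $\nu_j$ has density $A_{e_j}$. The singular part is carried by the points where the symmetric derivative of $\nu_j$ is infinite (Rudin, 1987, Theorems 7.14 and 7.15). The union of these points over all lines and all $j$ is a Borel set $\mathcal N$, and $\Pr(X\in\mathcal N)=0$ by Fubini's theorem. Outside $\mathcal N$, the measure $\mu$ has density $A$ with respect to the law of $X$. This proves the first claim.

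Taking $a=0$ in (2) gives tightness. By Lévy's continuity theorem, $\mathbb E[Y_n\omega(X^n)]\to\int\omega\,d\mu$ for every bounded continuous $\omega\ge0$ that depends on finitely many coordinates. Fatou's lemma gives $\mathbb E[Y\omega(X)]\le\int\omega\,d\mu$, and this inequality extends to indicators of Borel sets. Therefore

$$\mathbb E[Y;X\in B]=\mathbb E[Y;X\in B\setminus\mathcal N]\le\mu(B\setminus\mathcal N)=\mathbb E[A(X);X\in B].$$

Since $X$ does not depend on $n$, any measurable function of $X$ can be included in the weak convergence. Under the last hypothesis, every limit therefore has $Y\ge A(X)$, and so $Y=A(X)$. Hence $Y_n-A(X)\xrightarrow{p}0$. □

### A.2 Proof of Theorem 3.1

**Reduction to the minimizers.** Condition on the training data of each fold. The remainders then contribute to $Z_n$ a term whose $L^1$ norm is at most

$$2\sqrt n\max_{k\ge0}\mathbb E|PR_k|+\sqrt K\max_{k\ge1}\mathbb E\|\bar R_k\|=o(1).$$

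Write $\psi_n(\xi,z)=h_n(\xi)+\psi_n^\circ(\xi,z)$. Each observation lies in $K-1$ training sets, so $h_n$ contributes exactly $\mathbb G_nh_n=\mathbb G_nh+o_1(1)$. The kernel $\psi_n^\circ$ has mean zero in each argument, so its terms for different unordered pairs are orthogonal. Its contribution has second moment at most $2\mathbb E\psi_n(\xi_1,\xi_2)^2/(pn)\to0$. Hence

$$Z_n=\sum_{k=1}^K\Big\{\mathbb G_{n,k}\hat f_k+\frac{b_n(\hat f_k)}K\Big\}-\mathbb E\,b_n(\hat f_0)+\mathbb G_nh+o_1(1). \tag{3}$$

For $k\ge1$, $\hat f_k$ minimizes $\mathbb G_n-\mathbb G_{n,k}+pb_n$ up to $\eta_n/\sqrt n$. Likewise $\hat f_0$ minimizes $\mathbb G_n+b_n$. Since $\inf b_n=0$,

$$p\,b_n(\hat f_k)\le2\sup_f|(\mathbb G_n-\mathbb G_{n,k})f|+\eta_n/\sqrt n, \tag{4}$$

and a similar bound holds for $k=0$.

**Part (b).** Use the coupling of Lemma A.1(ii), with $G=\sum_kW_k$, and apply Lemma A.2(ii) along almost surely convergent subsequences. We get $\hat t_k\to\theta_k$, $b_n(\hat f_k)\to b(\theta_k)$ and $b_n(\hat f_0)\to b(\theta)$ in probability. Thus $\mathbb G_{n,k}\hat f_k\xrightarrow{p}W_k(\theta_k)$. By (4) and uniform integrability, $\mathbb Eb_n(\hat f_0)\to\mathbb Eb(\theta)$. Now (3) gives the result.

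**Part (d).** Define the gap

$$\Gamma_n=\frac1{\sqrt n}\sum_{k=1}^K\sum_{i\in I_k}(\hat f_k-\hat f_0)(\xi_i).$$

The sum of $\hat f_k-\hat f_0$ is at least $-\eta_n$ over $S_0$ and at most $\eta_n$ over $S_k$. Hence

$$Y_n=\Gamma_n+2K\eta_n/\sqrt n\ge0,\qquad Y_n-\Gamma_n\to0 .$$

Use the coupling of Lemma A.1(ii) for the whole sample, and put $X^n=(\mathbb G_ne_j)_j$. Apply Lemmas A.1(iii) and A.2(ii), together with (4), to an arbitrary sequence of indices $k=k_n$. This gives

$$\max_{0\le k\le K}\mathbb E\big\{\|\hat t_k-\theta\|+|b_n(\hat f_k)-b(\theta)|\big\}\to0,\qquad\mathbb G_n\hat f_0=G(\theta)+o_1(1). \tag{5}$$

The sum over $k$ in (3) equals $\Gamma_n+\mathbb G_n\hat f_0+b_n(\hat f_0)$. Consequently,

$$Z_n=\Lambda_\infty-A(X)+Y_n+o_p(1),\qquad Y_n=\sum_k\mathbb G_{n,k}\hat f_k-G(\theta)+o_1(1). \tag{6}$$

It remains to check (2). Let $g=g_a$ and $E_l=\exp\{\mathrm i\mathbb G_ng-\mathrm ig(\xi_l)/\sqrt n\}$. For $l\in I_k$, the observation $\xi_l$ is independent of $(\hat t_k,E_l)$. Since $P\hat t_k=0$,

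$$\mathbb E\Big[e^{\mathrm i\mathbb G_ng}\sum_k\mathbb G_{n,k}\hat f_k\Big]=\frac1n\sum_k\sum_{l\in I_k}\mathbb E\Big[E_l\,P\big\{\hat t_k\sqrt n\,(e^{\mathrm ig/\sqrt n}-1)\big\}\Big].$$

By dominated convergence, $\sqrt n(e^{\mathrm ig/\sqrt n}-1)\to\mathrm ig$ in $L^2(P)$. The norms $\|\hat t_k\|$ are uniformly bounded for large $n$, and $\mathbb E|E_l-e^{\mathrm i\mathbb G_ng}|\le\|g\|/\sqrt n$. By (5), the display converges to $\mathrm i\,\mathbb E[\langle\theta,g\rangle e^{\mathrm iG(g)}]$. With (6) this proves (2), and Lemma A.3 gives the description of the limits.

If $T$ is countable, then on almost every line the monotone function $D_j$ takes countably many values outside a null set. It is therefore locally constant almost everywhere, and $A=0$.

**Part (a).** Every subsequence has a further subsequence on which K is constant or tends to infinity. When $T=\{t^*\}$, parts (b) and (d) both give the limit $G(t^*+h)$.

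**Part (c).** We first construct the folds so that their minimizers are conditionally independent. Let $K\ge3$ and $\varepsilon=K^{-1/2}$. Let $V_1,V_2,\dots$ be independent copies of $G$, independent of $X$. Put

$$U=\sqrt{1-2/K}\,G,\qquad D=U+\varepsilon\sum_{k=1}^KV_k,\qquad W_k=\frac D{K-1}-\varepsilon V_k .$$

In units of the covariance of $G$, we have $\operatorname{Var}D=2(K-1)/K$ and $\operatorname{Cov}(D,\varepsilon V_k)=1/K$. Hence the $W_k$ are independent copies of $K^{-1/2}G$. Their sum is $G^K=U+D/(K-1)$, and $G^K-W_k=U+\varepsilon V_k$.

Thus $\theta_k$ minimizes $U+\varepsilon V_k+pb$. Let $\theta_0$ minimize $U+pb$. Comparing the two minimizations shows that

$$y_k=V_k(\theta_0)-V_k(\theta_k)\ge0 .$$

With $Y_K=\varepsilon\sum_ky_k$, we have the identity

$$\sum_kW_k(\theta_k)=G^K(\theta_0)+Y_K+\frac1{K-1}\sum_k\{D(\theta_k)-D(\theta_0)\}.$$

By Lemma A.2(ii), $\theta_0\to\theta$, $\theta_1\to\theta$ and $b(\theta_1)\to b(\theta)$ almost surely. The last convergence also holds in $L^1$, by the analogue of (4). The process $D$ is a copy of $G$ multiplied by at most $\sqrt2$, so $\mathbb E|D(\theta_1)-D(\theta_0)|\to0$. By exchangeability,

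$$Y_K=\sum_kW_k(\theta_k)-G(\theta)+o_1(1),\qquad\Lambda_K=\Lambda_\infty-A(X)+Y_K+o_1(1).$$

Since $\theta_k$ depends only on the $W_l$ with $l\ne k$, Gaussian integration by parts gives

$$\sum_k\mathbb E\big[W_k(\theta_k)e^{\mathrm iG^K(g_a)}\big]=\mathrm i\,\mathbb E\big[\langle\theta_1,g_a\rangle e^{\mathrm iG^K(g_a)}\big].$$

So $Y_K$ satisfies (2), with the coordinates of $G^K$ in place of $X^n$. Given $X$, the $y_k$ are i.i.d. Hence $\mathbb E\operatorname{Var}(Y_K\mid X)\le\mathbb Ey_1^2\to0$ by dominated convergence. By Lemma A.3, it is enough to prove

$$\mathbb E[Y_K\mid X]\ge A(X)-o_p(1). \tag{7}$$

Let $\zeta_j=V_1(e_j)$. Let $\theta_1^{(j)}$ be the minimizer obtained when $\zeta_j$ is replaced by an independent copy $\zeta_j'$. Lemma A.1(i) and the symmetry between $\zeta_j$ and $\zeta_j'$ give

$$\mathbb E[Y_K\mid X]=-\varepsilon^{-1}\mathbb E[V_1(\theta_1)\mid X]=\sum_j\mathbb E[M_{K,j}\mid X],$$

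where

$$M_{K,j}=\frac{(\zeta_j-\zeta_j')\langle\theta_1^{(j)}-\theta_1,e_j\rangle}{2\varepsilon}.$$

Each $M_{K,j}$ is nonnegative, because supergradients of a concave function are nonincreasing.

To find its limit, put $\kappa=\sqrt p$, so that $|1-\kappa|\le\varepsilon^2$, and let $\Phi_\kappa(x)=\min\{G_x+\kappa b\}$. Fix an $x$ at which $\theta(x)$ is unique and (1) holds for $e_j$. At the point $x+s\varepsilon e_j$, let $t$ and $t_\kappa$ attain $\Phi$ and $\Phi_\kappa$. At that point,

$$(\kappa-1)b(t_\kappa)\le\Phi_\kappa-\Phi\le(\kappa-1)b(t).$$

Both $b(t)$ and $b(t_\kappa)$ tend to $b(\theta(x))$, by Lemma A.2(ii). Therefore, for each $s$,

$$\varepsilon^{-2}\big\{\Phi_\kappa(x+s\varepsilon e_j)-\Phi(x)-(\kappa-1)b(\theta(x))-s\varepsilon\langle\theta(x),e_j\rangle\big\}\to-\tfrac12A_{e_j}(x)s^2 .$$

The left side is concave in $s$ and the limit is differentiable, so the supergradients converge locally uniformly. That is,

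$$\varepsilon^{-1}\langle t_\kappa-\theta(x),e_j\rangle+sA_{e_j}(x)\to0\quad\text{uniformly for bounded }s. \tag{8}$$

Let $X'$ be the coordinates of $(U+\varepsilon V_1)/\sqrt p$. For every K it has the law of $X$, so (8) holds in probability at $x=X'$. Also $X'\to X$ coordinatewise, so Lusin's theorem gives $A_{e_j}(X')\xrightarrow{p}A_{e_j}(X)$.

At $x=X'$, the values $s=0$ and $s=(\zeta_j'-\zeta_j)/\sqrt p$ give $t_\kappa=\theta_1$ and $t_\kappa=\theta_1^{(j)}$. Hence

$$M_{K,j}\xrightarrow{p}M_j=\tfrac12(\zeta_j-\zeta_j')^2A_{e_j}(X).$$

Since $M_j$ is integrable and $M_{K,j}\ge0$, dominated convergence gives $\mathbb E(M_j-M_{K,j})^+\to0$. Thus $\mathbb E[M_{K,j}\mid X]\ge A_{e_j}(X)-o_1(1)$. Sum over $j\le N$, discard the other nonnegative terms, and let $N\to\infty$. This proves (7). □

### A.3 Proof of Theorem 3.2

By (6) and Lemma A.3, it suffices to show that $\Gamma_n\ge A(X)-o_p(1)$. Since only a lower bound is needed, we can test each minimization against explicit competitors.

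Write $t(u)=\bar f_u$ and $r(u)=Pf_u-\min_{u'}Pf_{u'}$. Then $T=t(\{r=0\})$ and $b_n(f_u)=\sqrt n\,r(u)$.

**Step 1: Faces.** We use the following form of resolution of singularities (Hironaka, 1964; Bierstone & Milman, 1988, Section 4). Let $r$ be a real analytic function on a compact real analytic manifold. Then there is a surjective analytic map from another compact real analytic manifold such that the pullback of $r$, in suitable coordinates near each point, is either identically zero or a monomial times a nowhere vanishing analytic function.

Reparametrizing does not change the class, so we assume that $r$ itself has this form. Consider a chart in which $r(u)=a(u)\prod_{i\in I}u_i^{m_i}$, with all $m_i\ge1$. For each nonempty $J\subset I$, call

$$\{u:\ u_i=0\text{ for }i\in J,\ u_i\ne0\text{ for }i\in I\setminus J\}$$

a *face*. If $r$ vanishes on a chart, call the whole chart a face. Finitely many faces cover $\{r=0\}$.

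Let $c(s)$ be a smooth map into a face, and let $u_n\to c(0)$. In the coordinates of the chart, put $c_n(s)=u_n+c(s)-c(0)$. The coordinates of $c_n(s)$ indexed by $J$ do not depend on $s$, and the other factors of $r$ do not vanish at $c(0)$. Hence, on a fixed ball around $0$,

$$\|r\circ c_n\|_{C^2}=O(r(u_n)). \tag{9}$$

**Step 2: Pieces.** We claim that each face is covered by countably many analytic submanifolds, called *pieces*, of the following kind. A piece has coordinates $(v,v')$ ranging over an open box, with $v\in\mathbb R^d$ and $d\ge0$. On it, $t(u)=\alpha(v)$, and $\Pi\alpha(v)=v$ for some bounded linear map $\Pi:\mathcal H\to\mathbb R^d$.

To see this, take a connected chart of the face, and let $d$ be the largest rank of $dt$ there. Choose $\Pi$ so that some $d\times d$ minor $\delta$ of $d(\Pi t)$ is not identically zero, with $\delta=1$ if $d=0$. Where $\delta\ne0$, the map $v=\Pi t$ extends to a local coordinate system. The kernels of $dt$ and $dv$ coincide there, so locally $t$ depends only on $v$.

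The zero set of $\delta$ is covered by the countably many analytic hypersurfaces $\{\partial^\beta\delta=0,\ \nabla\partial^\beta\delta\ne0\}$. Restrict $t$ to each of them and use induction on the dimension.

**Step 3: Smooth sample paths.** Let $\mathcal W$ be an $L^2$ Sobolev space on $\mathcal U$ of order high enough to embed in $C^2(\mathcal U)$. Denote its norm by $|\cdot|_{\mathcal W}$. Define $\iota:\mathcal H\to\mathcal W$ by $(\iota e)(u)=\langle t(u),e\rangle$, and let $\mathcal W_0$ be the closure of its range.

The smooth $\mathcal H$-valued function $t$ belongs to $\mathcal H\otimes\mathcal W\subset L^2(P;\mathcal W)$. There it equals $\sum_je_j\otimes\iota e_j$, with $\sum_j|\iota e_j|_{\mathcal W}^2<\infty$. By continuity in $u$, this random element agrees with $u\mapsto\bar f_u(z)$ for $P$-almost every $z$.

Consequently $g=G\circ t=\sum_jX_j\,\iota e_j$ lies in $\mathcal W_0$ almost surely. So does $w_k(u)=\mathbb G_{n,k}f_u$, which has the expansion $w_k=\sum_j(\mathbb G_{n,k}e_j)\,\iota e_j$. On the coupling used for part (d), we claim that in probability

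$$\Big|\sum_kw_k-g\Big|_{\mathcal W}\to0,\qquad\max_k|w_k|_{\mathcal W}\to0,\qquad\sum_kw_k\otimes w_k\to\sum_j\iota e_j\otimes\iota e_j, \tag{10}$$

where the last convergence is in trace norm.

First truncate the expansions at $j\le N$. The first claim then follows from $X^n\to X$. The variables $\sqrt K\,\mathbb G_{n,k}e_j$ are i.i.d. in $k$ and orthonormal in $j$. Their squares are uniformly integrable over all fold sizes, because they are standardized i.i.d. sums. This gives the second claim, and the weak law of large numbers gives the third.

The discarded tails of the $w_k$ are independent and centered. Their expected squared norms add up to $\sum_{j>N}|\iota e_j|_{\mathcal W}^2$. Letting $N\to\infty$ proves (10).

**Step 4: The Hessian of $\Phi$.** Let $\mathcal E$ be the set of finite rational combinations of the $e_j$. For almost every $x$, the minimizer is unique, $G_x\circ t\in\mathcal W_0$, and (1) holds for all $e\in\mathcal E$.

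Apply the Lebesgue density theorem along lines, for each of the countably many pieces and directions. For almost every $x$ we then have one more property. If $\theta(x)$ lies in the image of a piece and $e\in\mathcal E$, there are nonzero $\tau_m\to0$ such that $\theta(x+\tau_me)$ lies in the same image.

Fix such an $x$ and a piece with $\theta(x)=\alpha(v_0)$. The function $G_x\circ\alpha$ has a minimum at $v_0$. Let $H$ be its Hessian there, which is positive semidefinite, and let $z_e=\nabla\langle\alpha,e\rangle(v_0)$. Using $\alpha(v_0+\tau s)$ as a competitor in (1) gives

$$-\tfrac12A_e(x)\le\tfrac12s'Hs+s'z_e\qquad\text{for all }s\in\mathbb R^d. \tag{11}$$

If $Hs=0$, then scaling $s$ in (11) shows that $s'z_e=0$ for all $e\in\mathcal E$. Hence $d\alpha(v_0)s=0$, and applying $\Pi$ gives $s=0$. So $H$ is positive definite, and (11) gives $A_e(x)\ge z_e'H^{-1}z_e$.

For the reverse inequality, write $\theta(x+\tau_me)=\alpha(v_0+s_m)$. Lemma A.2(ii) and continuity of $\Pi$ give $s_m\to0$. Therefore

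$$\begin{aligned}\Phi(x+\tau_me)-\Phi(x)-\tau_m\langle\theta(x),e\rangle&=\tfrac12s_m'Hs_m+\tau_ms_m'z_e+o(|s_m|^2+\tau_m^2)\\&\ge-\tfrac12\tau_m^2\,z_e'H^{-1}z_e-o(\tau_m^2).\end{aligned}$$

We conclude that $A_e(x)=z_e'H^{-1}z_e$.

Now take any $u^*$ with $r(u^*)=0$ and $t(u^*)=\theta(x)$. Choose a piece containing it, in which $u^*$ has coordinates $(v_0,v_0')$. Let $c(s)$ be the point with coordinates $(v_0+s,v_0')$, and define

$$B(w)=\nabla(w\circ c)(0)'\,H^{-1}\,\nabla(w\circ c)(0),\qquad w\in\mathcal W_0,$$

with $B=0$ if $d=0$. This is a continuous quadratic form, and $B(\iota e)=A_e(x)$ for $e\in\mathcal E$. Since $\iota\mathcal E$ is dense in $\mathcal W_0$, the form $B$ depends neither on $u^*$ nor on the piece. This matters because different folds may select parameters that are far apart. Also $\sum_jB(\iota e_j)=A(x)$.

**Step 5: The lower bound.** Every subsequence has a further subsequence on which (10) holds almost surely. Fix an outcome at which (10) holds and $x=X$ has the properties of Step 4. Put

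$$Q_0=\sum_lw_l+\sqrt n\,r,\qquad Q_k=Q_0-w_k-\frac{\sqrt n}K\,r .$$

Write $\hat f_k=f_{\hat u_k}$. Then $\hat u_k$ minimizes $Q_k$ up to $\eta_n/\sqrt n=o(1/K)$. The $k$th summand of $\Gamma_n$ is

$$\Gamma_{n,k}=\{Q_0(\hat u_k)-Q_0(\hat u_0)\}+\{Q_k(\hat u_0)-Q_k(\hat u_k)\}.$$

We show that, uniformly in $k$,

$$\Gamma_{n,k}\ge B(w_k)-o(1)\,\big(|w_k|_{\mathcal W}^2+1/K\big). \tag{12}$$

By compactness, it suffices to treat a sequence $k=k_n$ along which both $\hat u_0$ and $\hat u_k$ converge.

Let $(l,l')$ be either $(0,k)$ or $(k,0)$, and let $u^*=\lim\hat u_l$. By (10) and Lemma A.2(ii), we have $t(u^*)=\theta(x)$ and $\sqrt n\,r(\hat u_l)\to0$. Take $c$ and $H$ for $u^*$ as in Step 4, and define $c_n$ as in Step 1 with $u_n=\hat u_l$.

Put $q_l=Q_l\circ c_n$ and $q_{l'}=Q_{l'}\circ c_n$. By (9) and (10), both converge in $C^2$ on a fixed ball to $g\circ c$. The limit has gradient zero and Hessian $H$ at the origin.

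The origin minimizes $q_l$ up to $o(1/K)$, and the Hessians of $q_l$ are bounded. Comparing with one gradient step shows that $|\nabla q_l(0)|^2=o(1/K)$. Since $q_{l'}-q_l=\pm(w_k+\sqrt n\,r/K)\circ c_n$, it follows from (9) that

$$\nabla q_{l'}(0)=\pm\nabla(w_k\circ c)(0)+o\big(|w_k|_{\mathcal W}+K^{-1/2}\big).$$

Let $s_n=-H^{-1}\nabla q_{l'}(0)$, which tends to zero. Using $c_n(s_n)$ as a competitor for $\hat u_{l'}$ gives

$$\begin{aligned}Q_{l'}(\hat u_l)-Q_{l'}(\hat u_{l'})&\ge q_{l'}(0)-q_{l'}(s_n)-o(1/K)\\&=\tfrac12B(w_k)+o\big(|w_k|_{\mathcal W}^2+1/K\big).\end{aligned}$$

Adding the bounds for the two choices of $(l,l')$ proves (12).

By (10), $\sum_k|w_k|_{\mathcal W}^2$ is bounded and $\sum_kB(w_k)\to\sum_jB(\iota e_j)=A(x)$. Summing (12) over $k$ gives $\liminf\Gamma_n\ge A(x)$, as required. □

### A.4 Proof of Theorem 3.3

Since $b=0$ on $T$, the map $\theta(x)$ is invariant under positive scaling of $x$. So $\theta_k$ has the law of $\theta$ and is independent of $W_k$. Each term $W_k(\theta_k)+W_k(h)$ of $\Lambda_K$ therefore has mean zero and variance $\mathbb E\|\theta+h\|^2/K$.

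Let $\rho=(K-2)/(K-1)$. Let $X'$ and $X''$ be independent copies of $X$, and put

$$J_{ij}=\mathbb E\big[X''_i\,\big\langle\theta(\sqrt\rho\,X'+\sqrt{1-\rho}\,X''),e_j\big\rangle\ \big|\ X'\big].$$

Condition on $W_3,\dots,W_K$ and expand the first two terms of $\Lambda_K$ in the basis, which Lemma A.1(i) permits. Their covariance is $K^{-1}\lim_N\sum_{i,j\le N}\mathbb E[J_{ij}J_{ji}]$.

Write $\Phi=\sum_\beta c_\beta\mathrm{He}_\beta$ in Hermite polynomials, with $\mathbb E\,\mathrm{He}_\beta(X)^2=\beta!$. Let $1_j$ be the $j$th unit multi-index. Integration by parts gives $\langle\theta,e_j\rangle=\sum_\beta c_\beta\beta_j\mathrm{He}_{\beta-1_j}(X)$. A second integration by parts and Mehler's formula give

$$J_{ij}=\sqrt{1-\rho}\sum_{|\beta|\ge2}c_\beta\,\beta_j(\beta_i-\delta_{ij})\,\rho^{(|\beta|-2)/2}\,\mathrm{He}_{\beta-1_i-1_j}(X').$$

This is symmetric in $i$ and $j$. By orthogonality,

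$$\sum_{i,j}\mathbb EJ_{ij}^2=(1-\rho)\sum_{|\beta|\ge2}c_\beta^2\,\beta!\,|\beta|(|\beta|-1)\rho^{|\beta|-2}.$$

There are $K(K-1)$ ordered pairs of folds, and $(K-1)(1-\rho)=1$. This proves the formula.

The sum is finite because $\Lambda_K\in L^2$. It is strictly increasing in K unless $v_m=0$ for all $m\ge3$. In that case each $\langle\theta,e_j\rangle$ is both Gaussian and bounded, so $\theta$ equals a constant $t^*$ almost surely. Every $t\in T$ then has $G(t)\ge G(t^*)$ almost surely, which forces $t=t^*$. Conversely, if $T=\{t^*\}$, then $\Phi$ is linear and the sum vanishes. □

### A.5 Proof of Theorem 3.4

The proofs of parts (b) and (d) show that (5) holds with $\theta=t^*$ and $b(\theta)=0$, for every sequence $K_n$. For $i\in I_k$, the held-out loss equals

$$\inf_{f\in\mathcal F_n}Pf+t^*(\xi_i)+(\hat t_k-t^*)(\xi_i)+b_n(\hat f_k)/\sqrt n .$$

The empirical mean square of the third term has expectation $K^{-1}\sum_k\mathbb E\|\hat t_k-t^*\|^2\to0$. Since $K\le n$, the empirical mean square of the fourth term is at most $\{K^{-1}\sum_kb_n(\hat f_k)\}^2=o_p(1)$.

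Hence $\hat\sigma_n$ differs by $o_p(1)$ from the sample standard deviation of the $t^*(\xi_i)$, which converges to $\|t^*\|$. Theorem 3.1(a) and Slutsky's lemma complete the proof. □

## References

Austern, M., & Zhou, W. (2025). Asymptotics of cross-validation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *61*, 2804–2865.

Bayle, P., Bayle, A., Janson, L., & Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, *33*, 16339–16350.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, *67*, 5–42.

Caponnetto, A., & Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, *7*, 2565–2583.

Dudoit, S., & van der Laan, M. J. (2005). Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Statistical Methodology*, *2*, 131–154.

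Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. *arXiv:2511.04957*.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. *arXiv:2610.02944*.

Feyel, D., & Üstünel, A. S. (2000). The notion of convexity and concavity on Wiener space. *Journal of Functional Analysis*, *176*, 400–428.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Annals of Mathematics*, *79*, 109–326.

Kearns, M., & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, *11*, 1427–1453.

Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, *18*, 191–219.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. *arXiv:2505.23592*.

Li, J. (2023). Asymptotics of K-fold cross validation. *Journal of Artificial Intelligence Research*, *78*, 491–526.

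Mikkelsen, F. R., & Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *54*, 819–841.

Mukherjee, S., Niyogi, P., Poggio, T., & Rifkin, R. (2006). Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, *25*, 161–193.

Nachum, I., Urbanke, R., & Weinberger, T. (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. *arXiv:2511.03554*.

O'Connell, N. S., & Speiser, J. L. (2026). A theory of cross-validation variance. *arXiv:2611.14463*.

Rudin, W. (1987). *Real and Complex Analysis* (3rd ed.). McGraw-Hill.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, *30*, 169–186.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, *9*, 1135–1151.

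Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society, Series B*, *39*, 44–47.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, *25*, 1265–1296.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Xu, X., Zheng, D., & Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. *arXiv:2612.26897*.
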